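# Bayes linear analysis of finite population sampling in multivariate co-exchangeable structures without separability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that $v_0$ variables are measured on individuals drawn from $g_0$ co-exchangeable populations. Under separable covariance, Shaw and Goldstein reduced the canonical analysis of the population means to a variable problem that does not depend on the design, followed by group problems of order $g_0$. We replace separability by a necessary and sufficient condition. If the canonical directions for learning about each single group are common to all samples with at most two individuals per group, then they are common to all sample and population sizes. The whole model then splits into components, each solved by an eigenvalue equation of degree at most $g_0$. The converse holds, and one individual per group is not enough. When the cross-covariance matrices are nonsingular, a fixed decomposition into problems of order $g_0$ exists exactly when it exists for every five groups, and four groups are not enough. For general covariance matrices we also determine when two designs share canonical directions, and bound the effect of unequal sampling fractions.

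*Some key words*: Bayes linear methods; canonical directions; co-exchangeability; dimension reduction; finite population sampling; non-separable covariance.

## 1 Introduction

A survey of $v_0$ variables in $g_0$ groups has $g_0v_0$ population means. Choosing sample sizes is much easier if the information about these means divides into small parts that stay the same from one design to the next. This paper identifies the prior beliefs under which that happens.

For one second-order exchangeable population, the canonical directions depend on neither the sample size (Goldstein and Wooff, 1998) nor the population size (Shaw and Goldstein, 2012). Several groups were treated by Shaw and Goldstein (1999) and Shaw (2000). The result closest to ours is that of Shaw and Goldstein (2017, Theorem 3 and Corollary 9). For finite populations with separable covariance matrices, they obtain the full analysis from one variable problem and $v_0$ group problems. They show that the finite and infinite directions agree when the sampling fractions are equal, and propose a perturbation analysis of the unequal case as further work.

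Weaker forms of separability are used elsewhere. Examples are common principal components for dependent vectors (Neuenschwander and Flury, 2000), partial separability (Zapata et al., 2022), and multiset models with one mixing matrix per data set (Hasija et al., 2019). The underlying algebraic notion is the coupled reducibility of Lahat et al. (2018). For Gaussian processes built from independent latent components, Bruinsma et al. (2020) and Truffinet et al. (2023) give conditions on the noise under which the components remain independent given the data.

These models start from a decomposition of the joint prior, from which a decomposition of the update follows readily. Our main result, Theorem 1, derives the decomposition. Its hypothesis involves only the adjusted variance of one group at a time, under very small samples, and places no rank condition on the cross-covariances. Theorem 2 gives the resulting analysis. It contains the separable result, and covers models whose covariance blocks cannot be diagonalised by any choice of bases in the groups.

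Section 2 fixes notation and Section 3 describes the model. Section 4 gives the variable and group analyses, the five-group criterion, and examples showing sharpness. Section 5 treats unequal sampling fractions. Proofs are in the appendix.

## 2 Bayes linear adjustment and canonical structure

We follow Goldstein and Wooff (2007, Chapter 3). Let $\mathcal B$ and $\mathcal D$ be random vectors with nonsingular variance matrices, and let $\langle\mathcal B\rangle$ be the linear span of the elements of $\mathcal B$. Adjustment by $\mathcal D$ gives
$$E_{\mathcal D}(\mathcal B)=E(\mathcal B)+Cov(\mathcal B,\mathcal D)Var^{-1}(\mathcal D)\{\mathcal D-E(\mathcal D)\},$$
$$Var_{\mathcal D}(\mathcal B)=Var(\mathcal B)-Cov(\mathcal B,\mathcal D)Var^{-1}(\mathcal D)Cov(\mathcal D,\mathcal B).$$
Under joint normality these are the posterior mean and variance.

The resolution of $Y\in\langle\mathcal B\rangle$ is $1-Var_{\mathcal D}(Y)/Var(Y)$. A set of *canonical directions* is a basis of $\langle\mathcal B\rangle$ that is uncorrelated both before and after adjustment; we disregard order and scale. Its coefficient vectors are eigenvectors of the resolution transform $I-Var^{-1}(\mathcal B)Var_{\mathcal D}(\mathcal B)$, and the eigenvalues are the *canonical resolutions*. A linear summary of $\mathcal D$ is Bayes linear sufficient if it gives the same adjustment as $\mathcal D$. We call a matrix *scalar* if it is a multiple of the identity.

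## 3 Multivariate co-exchangeable structures with general covariance matrices

### 3.1 The model

Group $g$ has $m_g$ individuals, where $2\le m_g\le\infty$. Let $\mathcal C_{gi}$ be the vector of $v_0$ measurements on its $i$th individual.

**Assumption 1.** *The groups are second-order exchangeable and co-exchangeable: for $(g,i)\ne(h,j)$,*
$$E(\mathcal C_{gi})=\mu_g,\qquad Var(\mathcal C_{gi})=D_g,\qquad Cov(\mathcal C_{gi},\mathcal C_{hj})=C_{gh}.$$

Let $\mathcal M(\mathcal C_g)$ be the population mean of group $g$. For an infinite group this is the mean square limit of the sample means (Goldstein, 1986). Stack these vectors to form $\mathcal M(\mathcal C)$. Put $R_g=D_g-C_{gg}$ and $\Sigma=(C_{gh})$, and for $z\in\mathbb R^{g_0}$ define
$$S(z)=\Sigma+\oplus_g z_gR_g .$$
Then $Var(\mathcal M(\mathcal C))=S(1/m)$, where $1/m$ has entries $1/m_g$ and $1/\infty=0$.

**Assumption 2.** *The matrices $R_1,\dots,R_{g_0}$ and $S(1/m)$ are positive definite.*

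Population sizes satisfying Assumption 2 are called admissible. The matrix $\Sigma$ may be indefinite, so the populations need not extend to infinite ones.

### 3.2 Splittings

Write $\Delta(z)=\oplus_g z_gI$, with the groups and block sizes taken from the matrix with which it is combined.

**Definition 1.** *A splitting is a finite family of components. Component $t$ consists of a set $\Gamma_t$ of $q_t\ge1$ groups, a multiplicity $d_t\ge1$, and $v_0\times d_t$ matrices $U_{gt}$ for $g\in\Gamma_t$. For each $g$, the matrices $U_{gt}$ placed side by side must form a square matrix $U_g$, and*
$$U_g^TR_gU_g=I,\qquad U_{gt}^TC_{gh}U_{ht'}=0\quad(t\ne t',\ g\in\Gamma_t,\ h\in\Gamma_{t'}).$$
*The matrix of component $t$ is $K_t=(U_{gt}^TC_{gh}U_{ht})_{g,h\in\Gamma_t}$. The splitting is simple if every $d_t=1$.*

Every model has a splitting with a single component. The following property distinguishes the useful splittings.

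**Definition 2.** *A symmetric matrix $H$ with $d\times d$ blocks is isotropic if*
$$\det\{H+\Delta(z)\}=p(z)^d$$
*for a real polynomial $p$. A splitting is isotropic if every $K_t$ is isotropic; the corresponding polynomial is denoted by $p_t$.*

The polynomial has degree one in each variable. Polynomials with a power of this determinantal form are studied, for other purposes, by Brändén (2011). Every simple splitting is isotropic.

**Lemma 1.** *The matrix $H$ is isotropic if and only if every diagonal block of $\{H+\Delta(z)\}^{-1}$ is scalar, identically in $z$. In that case the diagonal blocks of $H$ are scalar and each $H+\Delta(y)$ is isotropic. If $H$ is also positive definite, then $H^{-1}$ is isotropic.*

### 3.3 Relationship with separable modelling

The model of Shaw and Goldstein (2017) has $D_g=\gamma_gD$ and $C_{gh}=\alpha_{gh}C$. Choose $u_t$ with $Cu_t=\phi_tDu_t$ and $u_t^TCu_{t'}=\delta_{tt'}$. Then
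$$U_{gt}=(\gamma_g/\phi_t-\alpha_{gg})^{-1/2}u_t$$
defines a simple splitting.

More generally, take any nonsingular $U_1,\dots,U_{g_0}$ and any positive definite $g_0\times g_0$ matrices $K_1,\dots,K_{v_0}$. The model
$$R_g=(U_gU_g^T)^{-1},\qquad C_{gh}=U_g^{-T}\,\mathrm{diag}\{(K_1)_{gh},\dots,(K_{v_0})_{gh}\}\,U_h^{-1}$$
has a simple splitting. Each group now has its own variable directions, and each direction has its own correlations between groups. For three groups and eight variables this family has 240 parameters, against 79 under separability.

Higher multiplicities also arise naturally. Suppose that the variables are readings around a cycle and that all $D_g$ and $C_{gh}$ are circulant. Lags between groups make $C_{gh}$ asymmetric. Each pair of sine and cosine vectors gives a component with $d_t=2$, whose matrix is the real form of a complex Hermitian matrix. The determinant of the real form is the square of the Hermitian determinant, so the component is isotropic.

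## 4 Sampling from finite or infinite populations

We observe $n_g$ individuals from group $g$, where $0\le n_g<m_g$. Write $N$ for the list of sample sizes and $\mathcal C(N)$ for the data. The sample mean in a sampled group is $\overline{\mathcal C}_g$, and $\overline{\mathcal C}(N)$ stacks these means. Put $\nu_g=n_g/(1-n_g/m_g)$. We begin with a standard calculation.

**Lemma 2.** *The sample means are Bayes linear sufficient for adjusting $\mathcal M(\mathcal C)$, and*
$$Var_{\mathcal C(N)}(\mathcal M(\mathcal C))=\{S(1/m)^{-1}+\oplus_g\nu_gR_g^{-1}\}^{-1}.\tag{1}$$
*If every $n_g\ge1$, the resolution transform is $S(1/n)^{-1}S(1/m)$. The columns of a nonsingular $W$ then give canonical directions if and only if $W^TS(1/m)W$ and $W^TS(1/n)W$ are diagonal.*

### 4.1 Variable analysis: adjustment of $\langle\mathcal M(\mathcal C_g)\rangle$ given $\mathcal C(N)$

When a group is adjusted by its own sample alone, its canonical directions solve
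$$C_{gg}u=\phi D_gu\tag{2}$$
for all sample and population sizes (Shaw and Goldstein, 2012). Data from the other groups will usually change these directions. Our main theorem says exactly when they do not.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with every $m_g\ge3$. The following are equivalent.*

1. *For each $g$, one basis of $\langle\mathcal M(\mathcal C_g)\rangle$ gives canonical directions for its adjustment by $\mathcal C(N)$ for all $N$ with $\max_hn_h\le2$.*
2. *For each $g$, one set of coefficient vectors gives canonical directions for the adjustment of $\langle\mathcal M(\mathcal C_g)\rangle$ by $\mathcal C(N)$, for all admissible population sizes and all $N$.*
3. *The model has an isotropic splitting.*

*The columns of $U_g$ from any isotropic splitting serve as the coefficient vectors in statement 2.*

In the absence of ties, the condition can be read directly from (2).

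**Corollary 1.** *Suppose that, for each $g$, problem (2) has distinct eigenvalues, with eigenvectors $u_{g1},\dots,u_{gv_0}$. Join $(g,s)$ to $(h,s')$ whenever $u_{gs}^TC_{gh}u_{hs'}\ne0$. The statements of Theorem 1 hold if and only if no connected piece of this graph contains two vertices from one group. After scaling, the pieces then form a simple splitting.*

### 4.2 Group and combined analysis: adjustment of $\langle\mathcal M(\mathcal C)\rangle$ given $\mathcal C(N)$

Given a splitting, let $\mathcal M(\mathcal W_t)$ stack the vectors $U_{gt}^T\mathcal M(\mathcal C_g)$ for $g\in\Gamma_t$. Let $\overline{\mathcal W}_t$ stack the vectors $U_{gt}^T\overline{\mathcal C}_g$ for the sampled groups in $\Gamma_t$.

**Theorem 2.** *Suppose that the model has an isotropic splitting. For all admissible population sizes and all $N$, the collections $\mathcal M(\mathcal W_t)$ together form a basis of $\langle\mathcal M(\mathcal C)\rangle$. They are mutually uncorrelated before and after adjustment, and $\overline{\mathcal W}_t$ is Bayes linear sufficient for adjusting $\mathcal M(\mathcal W_t)$. If every $n_g\ge1$, the following also hold.*

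1. *The canonical analysis of $\langle\mathcal M(\mathcal C)\rangle$ is the union of those of the components, whose resolution transforms are*
$$T_t=\{K_t+\Delta(1/n)\}^{-1}\{K_t+\Delta(1/m)\}.$$
*If $T_tV=\lambda V$ and $Z=V^T\mathcal M(\mathcal W_t)$, then*
$$E_{\mathcal C(N)}(Z)=(1-\lambda)E(Z)+\lambda V^T\overline{\mathcal W}_t,\qquad Var_{\mathcal C(N)}(Z)=(1-\lambda)Var(Z).$$
2. *The canonical resolutions of component $t$ are the roots, each repeated $d_t$ times, of the polynomial*
$$\chi_t(\lambda)=(\lambda-1)^{q_t}\,p_t\!\left(\frac{\lambda/n-1/m}{\lambda-1}\right),$$
*which has degree $q_t\le g_0$. The eigenspace for a root $\lambda$ is the range of $\prod_{\lambda'}(T_t-\lambda'I)$, where $\lambda'$ runs over the other distinct roots.*

When $d_t=1$, the group problem is a generalised eigenvalue problem of order at most $g_0$. For the separable splitting of Section 3.3 it is, after diagonal rescaling, Definition 4 of Shaw and Goldstein (2017), so their reduction is a special case. When $d_t>1$, the component yields $d_t$ copies of one problem of order $q_t$, although its division into copies may vary with the design.

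### 4.3 Nonsingular cross-covariance matrices

One could also seek a fixed decomposition of $\langle\mathcal M(\mathcal C)\rangle$ that mixes groups and variables in some other way. With nonsingular cross-covariances there is no other way, and existence has a finite test that allows ties in (2). Define
$$K_{gh}=R_g^{-1/2}C_{gh}R_h^{-1/2},\qquad L_{gh}=O_gK_{gh}O_h^T,$$
where $O_1=I$ and $O_g=(K_{1g}K_{g1})^{-1/2}K_{1g}$ for $g>1$. Each $O_g$ is orthogonal.

**Theorem 3.** *Suppose that $C_{gh}$ is nonsingular for all $g\ne h$. The following are equivalent.*

1. *The space $\langle\mathcal M(\mathcal C)\rangle$ is a direct sum of subspaces of dimension at most $g_0$ that are mutually uncorrelated, both a priori and after observing any one individual.*
2. *The model has a simple splitting.*
3. *The matrices $L_{gh}$, $1\le g,h\le g_0$, are symmetric and commute.*
4. *The restriction of the model to each set of at most five groups has a simple splitting.*

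### 4.4 Examples

In each example $R_g=I$ and $\Sigma$ is positive definite, so all population sizes are admissible.

**Example 1: one individual per group is not enough in Theorem 1.** Let $g_0=v_0=2$ and
$$C_{11}=C_{22}=\begin{pmatrix}3&0\\0&15\end{pmatrix},\qquad C_{12}=\begin{pmatrix}1&2\\2&-4\end{pmatrix}.$$
Both $C_{11}\pm C_{12}$ are positive definite, and hence so is $\Sigma$. Observing $n$ individuals in one group reduces the variance of the other group's mean by $C_{12}(C_{11}+I/n)^{-1}C_{12}$. The off-diagonal entry of this matrix is
$$\frac{2}{3+1/n}-\frac{8}{15+1/n},$$
which vanishes at $n=1$. By (1), sampling a group adds only a scalar matrix to the inverse of its own adjusted variance. The coordinate axes are therefore canonical for both groups whenever $n_1,n_2\le1$. However, the graph of Corollary 1 is connected, so there is no isotropic splitting.

**Example 2: multiplicities are needed, and checking one group is not enough.** Let $g_0=3$, $v_0=2$, $C_{gg}=3I$, $C_{12}=C_{13}=I$ and
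$$C_{23}=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The off-diagonal part of $\Sigma$ has norm at most two. With $w_g=z_g+3$,
$$\det\{\Sigma+\Delta(z)\}=(w_1w_2w_3-w_1-w_2-w_3)^2 .$$
Theorems 1 and 2 apply, and the six resolutions come from one cubic. There is no simple splitting, because $L_{23}=C_{23}$ is not symmetric.

Now change $C_{11}$ to $\mathrm{diag}(3,4)$, keeping $R_1=I$. The reduction in the variance of $\mathcal M(\mathcal C_1)$ due to the other groups is unchanged, and so is scalar. The axes are thus canonical for group 1 under every design. Yet there is no isotropic splitting: multiplicity two is excluded by Lemma 1, and a simple splitting is still excluded by $L_{23}$.

**Example 3: four groups are not enough in Theorem 3.** We borrow the operators of the pentagram of Mermin (1993). On $\mathbb R^2\otimes\mathbb R^2\otimes\mathbb R^2$, let $X_j$ and $Z_j$ act on the $j$th factor as
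$$\begin{pmatrix}0&1\\1&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Operators with different subscripts commute, while $X_jZ_j=-Z_jX_j$. Take $g_0=5$, $v_0=8$, $C_{gg}=5I$, $C_{1g}=I$ for $g>1$, and
$$C_{23}=X_1,\quad C_{24}=X_2,\quad C_{25}=X_3,\quad C_{45}=Z_1,\quad C_{35}=Z_2,\quad C_{34}=Z_3 .$$
The off-diagonal part of $\Sigma$ has norm at most four.

For any four groups that include group 1, the blocks are symmetric and commute. For groups $2,\dots,5$, apply Theorem 3 with group 2 first. The non-scalar matrices $L_{gh}$ are $X_1X_2Z_3$, $X_1Z_2X_3$ and $Z_1X_2X_3$, which are also symmetric and commute. Every four groups therefore have a simple splitting. The whole model does not, since $L_{23}=X_1$ and $L_{45}=Z_1$.

## 5 Unequal sampling fractions

No splitting is assumed in this section. Let every $n_g\ge1$, and put $\theta_g=n_g/m_g$, with least and greatest values $\theta_-$ and $\theta_+$. Call the model *connected* if the graph joining $g$ to $h$ when $C_{gh}\ne0$ is connected.

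**Theorem 4.**

1. *In a connected model, two designs with sizes $(n,m)$ and $(n',m')$ have a common coefficient matrix of canonical directions for $\langle\mathcal M(\mathcal C)\rangle$ if and only if $1/n$, $1/m$, $1/n'$ and $1/m'$ are collinear in $\mathbb R^{g_0}$.*
2. *In any model with $\Sigma$ positive definite, let $\lambda_j$ and $\tilde\lambda_j$ be the decreasingly ordered canonical resolutions for infinite populations and for sizes $m$, with the same sample sizes. Then*
$$\lambda_j+\theta_-(1-\lambda_j)\le\tilde\lambda_j\le\lambda_j+\theta_+(1-\lambda_j),\tag{3}$$
$$\prod_j(1-\tilde\lambda_j)=\prod_j(1-\lambda_j)\prod_g(1-\theta_g)^{v_0}.\tag{4}$$
*Let $y_j$ and $\tilde y_k$ be the corresponding coefficient vectors, and let $\rho_{jk}$ be the prior correlation of $y_j^T\overline{\mathcal C}(N)$ and $\tilde y_k^T\overline{\mathcal C}(N)$. With $a=(1-\theta_+)^{1/2}$ and $b=(1-\theta_-)^{1/2}$,*
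$$|\rho_{jk}|\,\big|(1-\tilde\lambda_k)-ab(1-\lambda_j)\big|\le(b-a)\{(1-\lambda_j)(1-\tilde\lambda_k)\}^{1/2}.\tag{5}$$

Take $n'=n$ and $1/m'=0$ in part 1. For a connected model, equal sampling fractions are then necessary as well as sufficient for the finite and infinite directions to agree. With equal fractions, (3) becomes the correction in Corollary 7 of Shaw and Goldstein (2017), now without separability. Part 2 uses multiplicative perturbation arguments of the kind in Ostrowski (1959) and Eisenstat and Ipsen (1995).

Each component of a splitting is itself a model, so Theorem 4 also applies within components. Consider the examination example of Shaw and Goldstein (2017, Section 5.3), with $n_g=10$ and $m=(51,101,203)$. For their seventh variable direction, (3) places the largest resolution in $[0.851,0.875]$ and the other two in $[0.268,0.382]$. Their computed values are $0.8625$, $0.3515$ and $0.2856$. Both sides of (4), with exponent one, equal $0.0637$.

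## 6 Concluding remarks

The division into variable and group problems follows from a judgement that can be made one group at a time: that very small samples do not change the group's canonical directions. Separability is one way of ensuring this. When the eigenvalues in (2) are distinct, Corollary 1 describes all the others. With ties, isotropy is a finite polynomial condition, but we have not classified the isotropic matrices of multiplicity greater than one. A quantitative form of Theorem 1, for directions that change only slightly with the design, would also be useful.

## Appendix

Replacing $\mathcal C_{gi}$ by $R_g^{-1/2}\mathcal C_{gi}$ changes coefficient vectors by matrices that do not depend on sample or population sizes. We may therefore assume that $R_g=I$ and $C_{gh}=K_{gh}$, so that $S(z)=\Sigma+\Delta(z)$.

**Proof of Lemma 1.** Taking the Schur complement of the groups other than $g$ gives
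$$[\{H+\Delta(z)\}^{-1}]_{gg}=(z_gI+F_g)^{-1},\qquad\det\{H+\Delta(z)\}=e_g\det(z_gI+F_g).\tag{6}$$
The nonzero polynomial $e_g$ and the symmetric rational matrix $F_g$ depend only on the $z_h$ with $h\ne g$.

If the determinant is $p^d$, then $p$ is linear in $z_g$. So $F_g$ has a single eigenvalue at each real point where $e_g\ne0$. Being symmetric, it is scalar.

Conversely, suppose that $F_g=f_gI$ for every $g$. The determinant is then $e_g(z_g+f_g)^d$. Factor it into irreducibles in $\mathbb R[z]$. By Gauss's lemma, exactly one irreducible factor involves $z_g$, and its exponent is $d$. Every irreducible factor involves some variable, so the determinant is $cp^d$ for a constant $c$. It is positive for large $z$, so $c$ has a real $d$th root, which can be absorbed into $p$.

Letting the other $z_h$ tend to infinity gives $F_g\to H_{gg}$, so $H_{gg}$ is scalar. The polynomial for $H+\Delta(y)$ is $p(y+z)$. For positive definite $H$,
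$$\det\{H^{-1}+\Delta(z)\}=(\det H)^{-1}\Big\{p(1/z)\prod_gz_g\Big\}^d,$$
and the expression in braces on the right is a polynomial. $\square$

**Proof of Lemma 2.** For any individual $i$ of group $g$,
$$Cov(\mathcal C_{gi},\mathcal M(\mathcal C_h))=C_{gh}+\delta_{gh}I/m_g.$$
If that individual and group $h$ are sampled, then
$$Cov(\mathcal C_{gi},\overline{\mathcal C}_h)=C_{gh}+\delta_{gh}I/n_g.$$
Neither expression depends on $i$. The observed deviations $\mathcal C_{gi}-\overline{\mathcal C}_g$ therefore have mean zero and are uncorrelated with all sample and population means. This proves sufficiency.

The same expressions show that the errors $\overline{\mathcal C}_g-\mathcal M(\mathcal C_g)$ are uncorrelated with one another and with $\mathcal M(\mathcal C)$. Their variances are $(1/n_g-1/m_g)I=I/\nu_g$. The Woodbury identity now gives (1), with unsampled groups contributing zero.

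If every group is sampled, then $Cov(\mathcal M(\mathcal C),\overline{\mathcal C}(N))=S(1/m)$ and $Var(\overline{\mathcal C}(N))=S(1/n)$, which gives the transform. The reduction in the variance of $W^T\mathcal M(\mathcal C)$ is
$$\{W^TS(1/m)W\}\{W^TS(1/n)W\}^{-1}\{W^TS(1/m)W\},$$
and the last assertion follows. $\square$

**Proof of Theorem 1.** For $x\in[0,\infty)^{g_0}$ put
$$G(x)=\{S(1/m)^{-1}+\Delta(x)\}^{-1}.$$
By (1), $G_{gg}(0)$ and $G_{gg}(\nu)$ are the prior and adjusted variances of $\mathcal M(\mathcal C_g)$.

Assume statement 3. In the bases $U_g$, the matrix $G(x)$ is the direct sum over $t$ of
$$[\{K_t+\Delta(1/m)\}^{-1}+\Delta(x)]^{-1}.$$
By Lemma 1 these matrices have scalar diagonal blocks, for every admissible $m$. This gives statement 2 and the final assertion. Statement 2 clearly implies statement 1. We now assume statement 1 and prove statement 3 in four steps.

*Step 1: orthogonal coordinates.* Let $\mathcal X_h$ be the set of the three distinct values of $\nu_h$ for $n_h=0,1,2$. There are nonsingular $W_g$ such that $W_g^TG_{gg}(x)W_g$ is diagonal on $\prod_h\mathcal X_h$. By (6),
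$$G_{gg}(x)^{-1}-x_gI\quad\text{does not depend on }x_g.\tag{7}$$
Invert at two points that differ only in $x_g$, and subtract. This shows that $(W_g^TW_g)^{-1}$ is diagonal. After rescaling its columns, $W_g$ is orthogonal. Using it as the basis for group $g$ preserves $R_g=I$. We may thus assume that every $G_{gg}(x)$ is diagonal on $\prod_h\mathcal X_h$.

*Step 2: from three values to all values.* Suppose that every $G_{gg}$ is diagonal on a product of sets $\mathcal X_k\subseteq[0,\infty)$, each with at least three points. We show that any one factor $\mathcal X_h$ can be replaced by $[0,\infty)$. For $G_{hh}$ this follows from (7).

Let $g\ne h$, and fix $x_k\in\mathcal X_k$ for $k\ne g,h$. By Schur complementation, the principal submatrix of $G(x)$ on groups $g$ and $h$ is
$$\begin{pmatrix}A+x_gI&B\\B^T&H+x_hI\end{pmatrix}^{-1}.$$
Here $A$, $B$ and $H$ do not depend on $x_g$ or $x_h$, and $A$ and $H$ are positive definite. Define
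$$F(y)=A-B(H+yI)^{-1}B^T,\qquad F^*(y)=H-B^T(A+yI)^{-1}B.$$
By hypothesis $F$ is diagonal on $\mathcal X_h$ and $F^*$ is diagonal on $\mathcal X_g$.

For distinct $y,y'\in\mathcal X_g$,
$$F^*(y')-F^*(y)=(y'-y)B^T(A+yI)^{-1}(A+y'I)^{-1}B.$$
The product of the two inverses is positive definite, so this difference has the same range as $B^T$. The diagonal matrix $F^*(y)$ commutes with the difference and hence preserves that range. So does $H=F^*(y)+B^T(A+yI)^{-1}B$. As $H$ is symmetric, it commutes with the orthogonal projection $B^\dagger B$ onto the range, where $\dagger$ denotes the Moore–Penrose inverse.

Choose distinct $y_0,y_1,y_2\in\mathcal X_h$. We have $F(y)=F(y_0)+(y-y_0)Q(y)$, where
$$Q(y)=B(H+y_0I)^{-1}(H+yI)^{-1}B^T .$$
We claim that
$$Q(y)^\dagger=(B^\dagger)^T(H+y_0I)(H+yI)B^\dagger .\tag{8}$$
Since $H$ commutes with $B^\dagger B$, the product of $Q(y)$ and the right side of (8), in either order, is $BB^\dagger$. This symmetric projection leaves both matrices unchanged, which verifies the four Penrose equations.

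A matrix is diagonal if and only if its Moore–Penrose inverse is diagonal. The right side of (8) is affine in $y$ and is diagonal at $y_1$ and $y_2$. It is therefore diagonal for all $y\ge0$. Hence so are $Q(y)$ and $F(y)$, and so is $G_{gg}=\{x_gI+F(x_h)\}^{-1}$.

Replacing the factors one at a time, we conclude that every $G_{gg}$ is diagonal on $[0,\infty)^{g_0}$.

*Step 3: matching directions between two groups.* The diagonal entries of $G_{gg}$ are rational functions of $x$. Collect the coordinates whose functions are identical. This decomposes the space of group $g$ as $\oplus_aV_{ga}$. Write $G_{ga,hb}$ for the corresponding blocks of $G$. Put $(g,a)\sim(h,b)$ when $G_{ga,hb}$ is not identically zero. This relation is reflexive and symmetric, and $(g,a)\sim(g,b)$ only if $a=b$.

Choose $x^0\in(0,\infty)^{g_0}$ with two properties. Distinct diagonal functions within each group take distinct values at $x^0$, and every block that is not identically zero is nonzero at $x^0$. Such a point exists because we need only avoid the zeros of finitely many nonzero rational functions. The $V_{hb}$ are then exactly the eigenspaces of $G_{hh}(x^0)$.

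Writing $\partial_k=\partial/\partial x_k$, differentiation of the inverse gives
$$\partial_kG_{gh}=-G_{gk}G_{kh}.\tag{9}$$
Let $B=G_{gh}(x^0)$ and $H=G_{hh}(x^0)$. At $x^0$, equation (9) yields
$$BB^T=-\partial_hG_{gg},\qquad BHB^T=\tfrac12\partial_h^2G_{gg},\qquad B^TB=-\partial_gG_{hh}.$$
The first two matrices therefore act on $V_{ga}$ as multiplication by numbers $\beta$ and $\eta$. The third is diagonal and commutes with $H$. For $u\in V_{ga}$ we obtain $\|B^Tu\|^2=\beta\|u\|^2$ and
$$\beta HB^Tu=HB^TBB^Tu=B^TBHB^Tu=\eta B^Tu .$$
Thus $B^T$ either annihilates $V_{ga}$ or maps it injectively into the eigenspace of $H$ with eigenvalue $\eta/\beta$.

By the choice of $x^0$, each $(g,a)$ is related to at most one $(h,b)$ in any given group $h$. If the two are related, then $G_{hb,ga}(x^0)$ is injective. Exchanging their roles shows that its transpose is injective too. The block is therefore square and nonsingular.

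*Step 4: consistency of the matchings.* Suppose that $(g,a)\sim(k,c)$ and $(k,c)\sim(h,b)$. By Step 3, $G_{ga,kc'}$ vanishes identically for $c'\ne c$. Equation (9) then gives
$$\partial_kG_{ga,hb}=-G_{ga,kc}\,G_{kc,hb}.$$
The right side is nonsingular at $x^0$. Hence $G_{ga,hb}$ is not identically zero, and $\sim$ is an equivalence relation.

Each equivalence class $t$ contains at most one subspace from each group, and its subspaces have a common dimension $d_t$. Take their coordinate bases as the $U_{gt}$. All blocks of $G(x)$ between different classes vanish. The same is therefore true of $\Sigma=G(0)-\Delta(1/m)$, so the classes form a splitting.

On class $t$, the matrix $G(x)$ equals $[\{K_t+\Delta(1/m)\}^{-1}+\Delta(x)]^{-1}$ and has scalar diagonal blocks. Lemma 1 shows in turn that $\{K_t+\Delta(1/m)\}^{-1}$, $K_t+\Delta(1/m)$ and $K_t$ are isotropic. $\square$

**Proof of Corollary 1.** For an isotropic splitting, Lemma 1 gives numbers $\kappa_{gt}$ with
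$$U_g^TC_{gg}U_g=\oplus_t\kappa_{gt}I_{d_t},\qquad U_g^TD_gU_g=\oplus_t(1+\kappa_{gt})I_{d_t}.$$
The columns of $U_g$ thus solve (2), and distinctness of the eigenvalues forces every $d_t=1$. Each connected piece of the graph lies within a component, so it meets each group at most once.

Conversely, the eigenvectors of (2) are orthogonal with respect to $C_{gg}$ and $D_g$, and hence with respect to $R_g$. If each piece meets each group at most once, then after scaling the pieces satisfy Definition 1 with $d_t=1$. $\square$

**Proof of Theorem 2.** By Definition 1, $U_{gt}^T\mathcal C_{gi}$ and $U_{ht'}^T\mathcal C_{hj}$ are uncorrelated whenever $t\ne t'$, including when $(g,i)=(h,j)$. Each $U_g$ is nonsingular, so the adjustment is the direct sum of the adjustments of the components. Component $t$ satisfies Assumptions 1 and 2 with $R_g=I$ and $\Sigma=K_t$. Lemma 2 gives the sufficiency of $\overline{\mathcal W}_t$ and the form of $T_t$.

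If $T_tV=\lambda V$, then
$$Cov(Z,\overline{\mathcal W}_t)Var^{-1}(\overline{\mathcal W}_t)=(T_tV)^T=\lambda V^T,$$
which gives the adjusted expectation and variance.

For part 2, isotropy gives
$$\det\{K_t+\Delta(1/n)\}\det(\lambda I-T_t)=\det\{(\lambda-1)K_t+\Delta(\lambda/n-1/m)\}=\chi_t(\lambda)^{d_t}.$$
Since $p_t$ has degree one in each of its $q_t$ variables, $\chi_t$ is a polynomial. Comparing degrees shows that it has degree $q_t$. Finally, $T_t$ is diagonalisable, so the stated product is a nonzero multiple of the spectral projection for $\lambda$. $\square$

**Proof of Theorem 3.** Statement 2 implies statement 1 by Theorem 2.

Assume statement 1, and let $W$ be a coefficient basis adapted to the subspaces. Let $P_g$ be the coordinate projection onto group $g$. The matrix $W^TG(x)W$ is block diagonal at $x=0$, and also at a point whose only nonzero coordinate is $x_g$. Inverting and subtracting shows that $W^{-1}P_gW^{-T}$ is block diagonal. Summing over $g$ shows that $(W^TW)^{-1}$ is block diagonal. The coefficient subspaces are therefore orthogonal, and we may take $W$ orthogonal.

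Each subspace is now invariant under every $P_g$ and under $G(0)$, and hence under $\Sigma$. It is the direct sum of its intersections with the groups. For $g\ne h$, the matrix $K_{gh}$ maps its intersection with group $h$ injectively into its intersection with group $g$. The intersections thus have equal dimension. For a nonzero subspace of dimension at most $g_0$, that dimension is one. Unit vectors in the intersections give a simple splitting, which proves statement 2.

Assume statement 2. Every component meets every group, since otherwise $U_{gt}^TK_{gh}U_h=0$ for some $h\ne g$. So $K_{gh}=U_g\Lambda_{gh}U_h^T$, with $U_g$ orthogonal and $\Lambda_{gh}$ diagonal. For $g>1$, change the signs of columns of $U_g$ so that $\Lambda_{1g}$ is positive definite. Then $O_g=U_1U_g^T$ and $L_{gh}=U_1\Lambda_{gh}U_1^T$, which proves statement 3.

Under statement 3, one orthogonal matrix $U_1$ diagonalises all the $L_{gh}$. Putting $U_g=O_g^TU_1$ gives statement 2.

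Statement 2 implies statement 4 by restriction. Conversely, $L_{gh}$ and $L_{g'h'}$ depend only on groups $1,g,h,g',h'$. Applying the implication from statement 2 to statement 3 to these groups shows that the two matrices are symmetric and commute. Thus statement 4 implies statement 3. $\square$

**Proof of Theorem 4.** For part 1, Lemma 2 shows that a nonsingular $W$ serves both designs exactly when $W^TS(z)W$ is diagonal at all four points. The map $S$ is affine and $1/n\ne1/m$, so collinearity is sufficient.

Conversely, suppose that such a $W$ exists. Put $\delta=1/n-1/m$, which has positive entries. For $z=1/n'$ or $z=1/m'$, put $r_g=(z_g-1/m_g)/\delta_g$. Congruence by $W$ diagonalises $\Delta(\delta)$, $\Delta(z-1/m)$ and $S(1/m)$. Hence similarity by $W$ diagonalises $\Delta(r)$ and $\Delta(\delta)^{-1}S(1/m)$, and these two matrices commute. It follows that $(r_g-r_h)C_{gh}=0$ for $g\ne h$. By connectedness $r$ is constant, so $z$ lies on the line through $1/m$ and $1/n$.

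For part 2, put $H=S(1/n)$. The two sets of directions satisfy
$$\Delta(1/n)y_j=(1-\lambda_j)Hy_j,\qquad\Delta(\delta)\tilde y_k=(1-\tilde\lambda_k)H\tilde y_k,$$
where $\delta_g=(1-\theta_g)/n_g$. In the positive semidefinite order,
$$a^2\Delta(1/n)\le\Delta(\delta)\le b^2\Delta(1/n).$$
The Courant–Fischer theorem gives (3). Taking the determinants of $H^{-1}\Delta(\delta)$ and $H^{-1}\Delta(1/n)$ gives (4).

Write $y=y_j$ and $w=\tilde y_k$, scaled so that $y^THy=w^THw=1$. Then $\rho_{jk}=y^THw$. With $y_{(g)}$ and $w_{(g)}$ denoting the subvectors for group $g$, and $s_g=(1-\theta_g)^{1/2}$,
$$\{(1-\tilde\lambda_k)-ab(1-\lambda_j)\}\rho_{jk}=\sum_g\Big(s_g-\frac{ab}{s_g}\Big)\frac{s_g\,y_{(g)}^Tw_{(g)}}{n_g}.$$
Since $a\le s_g\le b$, we have $|s_g-ab/s_g|\le b-a$. Also
$$\sum_g\|y_{(g)}\|^2/n_g=1-\lambda_j,\qquad\sum_gs_g^2\|w_{(g)}\|^2/n_g=1-\tilde\lambda_k.$$
The Cauchy–Schwarz inequality gives (5). $\square$
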